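# A log K + O(log log SNR) Bound on the Capacity of the Split-Step Fourier Channel with Many Segments and Long Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The split-step Fourier channel models an optical fiber by $K$ segments acting on blocks of $L$ samples. Keykhosravi, Agrell, and Durisi showed that it supports $\frac12\log K-O(1)$ bits per sample at high power. We study how far this rate can be raised when the dispersion and the nonlinearity are fixed and nonzero. Let $\Lambda=\log(K(2+\mathrm{SNR}))$. If $K\ge\Lambda^{100}$, the capacity is at most $\log K+O(\log\Lambda+\Lambda/L)$ for every $L$. If $\mathrm{SNR}\ge K^2$, a ring constellation achieves $\log K-\log L-O(\log\log K)$. Hence, for $\mathrm{SNR}\ge K^2$ and $\log\mathrm{SNR}\le L\le K^{o(1)}$, the capacity is $(1+o(1))\log K$, and longer blocks cannot increase the leading term.

## I. Introduction

The split-step Fourier (SSF) method turns the nonlinear Schrödinger equation (NLSE) into a cascade of $K$ maps on $\mathbb C^L$, and thus into a channel with a well-defined capacity. Keykhosravi, Agrell, and Durisi [1] gave a lower bound on this capacity that levels off at $\frac12\log K-O(1)$ as the power grows. The general upper bound is $\log(1+\mathrm{SNR})$ [2], [3]. It does not involve $K$, so it leaves open whether better inputs and receivers can make use of the additional power.

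Later work treats a fixed block length and a slightly modified segment. For fixed $K$, Yousefi [4] obtains $\frac1{2L}\log\mathrm{SNR}+O(1)$ and argues that the capacity saturates as $L\to\infty$. The growth of the $O(1)$ term with $K$ is not determined there. Sefidgaran and Yousefi [5] take $\mathrm{SNR}=K^\kappa$ and achieve the pre-logs $1/2$, $(3-\kappa)/(2\kappa)$, and $1/(2\kappa)$ for $\kappa\le3/2$, $3/2\le\kappa\le2$, and $\kappa\ge2$, respectively. The best of these rates is $\frac34\log K$.

*Contributions:* Our main result, Theorem 1, bounds the capacity by $\log K+O(\log\Lambda+\Lambda/L)$, where $\Lambda=\log(K(2+\mathrm{SNR}))$, provided that $K\ge\Lambda^{100}$. The constants do not depend on $L$, so the bound survives the limit $L\to\infty$. Thus, for $L\ge\Lambda$ and any SNR up to $\exp(K^{o(1)})$, the rate of [1] can at most be doubled to leading order. Theorem 2 shows that it can be doubled when $\mathrm{SNR}\ge K^2$ and $L=K^{o(1)}$.

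The upper bound faces two obstacles. First, the noise of one segment randomizes the phase of a sample only at amplitudes above roughly $K^{3/2}$, whereas we need this from amplitude about $K$ onward. We construct a process that has the same marginals as the channel but behaves as if every segment were far noisier. Second, dispersion couples all samples, and their amplitudes may differ by many orders of magnitude. We handle this with a singular-value count that permits arbitrary diagonal entries.

Several ingredients are borrowed. Entropy preservation by the noiseless segments is from [2], and the comparison with a random-phase model is from [4], [5]. Small entropy increments and conditionally independent copies are used as in [6]–[8]. Theorem 2 uses confinement by a convex energy near a resonance [9], which is also known as prethermalization of kicked rotors [10]. Its approximate invariant is estimated by the finite-difference method of Gelfreich and Vieiro [11].

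Section II defines the channel, Section III states the bounds, and Section IV compares them with earlier ones. The Appendices contain the proofs.

*Notation:* Logarithms are in base two, $\log^+=\max\{\log,0\}$, and $j=\sqrt{-1}$. The Euclidean norm is $\|\cdot\|$, and $e_m$ is the $m$th unit vector. We write $D(X\|Q\mid\mathcal F)$ for the expected divergence of the conditional law of $X$ given $\mathcal F$ from the law $Q$. The constant $c$, which may change from line to line, and the constants in $O(\cdot)$ depend only on the parameters $g$ and $b$ defined below.

## II. Channel Model

### A. Continuous-Time Model

With ideal distributed amplification, the field $a(z,t)$ in a fiber of length $Z$ obeys
$$\frac{\partial a}{\partial z}+j\frac{\beta_2}{2}\frac{\partial^2a}{\partial t^2}-j\gamma|a|^2a=n,$$
where $n$ is Gaussian noise. We assume $\gamma>0$ and $\beta_2\neq0$. All our results concern the discretization of this equation used in [1].

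### B. Discrete-Time Model

Let $\Delta_t$ be the sampling interval, $P$ the input power, and $P_n$ the total noise variance per sample. Divide the field by $\sqrt{P_n}$ and put
$$\rho=\mathrm{SNR}=P/P_n,\qquad g=\gamma ZP_n,\qquad b=\beta_2Z/(2\Delta_t^2).$$
The SSF channel maps $x_0\in\mathbb C^L$ to $x_K$ through
$$x_k=\mathsf U\,\Psi(x_{k-1})+n_k,\qquad \Psi(x)_l=x_le^{jg|x_l|^2/K},\qquad \mathsf U=e^{j\mathsf H/K}.\tag{1}$$
The $n_k\sim\mathcal{CN}(0,\mathsf I/K)$ are independent. The matrix $\mathsf H$ is circulant, with eigenvalue $b\,(2\pi\min\{i,L-i\}/L)^2$ at frequency $i$. We subtract the mean eigenvalue, so that $\mathsf H$ has zero diagonal. This only rotates the output by a known phase.

The capacity in bits per sample is
$$\mathcal C_K=\frac1L\sup\bigl\{I(x_0;x_K):\ \mathrm E\|x_0\|^2\le L\rho\bigr\}.$$

## III. Bounds on the Capacity of the SSF Channel

The upper bound rests on three lemmas. In them, the input is arbitrary subject to the power constraint, $\Lambda=\log(K(2+\rho))$ exceeds a sufficiently large constant, and $K\ge\Lambda^{100}$. We set
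$$n=\lceil\Lambda^{10}\rceil,\qquad N=n\lceil\Lambda^{29}\rceil,\qquad \delta=\Lambda^{-40},\qquad\tau^2=1/K+2\delta^2 .$$
The first lemma raises the apparent noise variance per segment from $1/K$ to $\tau^2$.

**Lemma 1.** There are an index $k_0\le K-N-2$ and random vectors $y_0,\dots,y_{N+2}$ such that each pair $(x_0,y_t)$ has the law of $(x_0,x_{k_0+t})$. Moreover, with
$$w_t=\mathsf U\Psi(y_{t-1}),\qquad\xi_t=y_t-w_t,\qquad\mathcal F_t=(x_0,y_0,\dots,y_t),$$
we have $\mathrm E\|\xi_t\|^2\le c\delta^2L$ and
$$\sum_{t=1}^{N+2}D\bigl(\xi_t\,\|\,\mathcal{CN}(0,\tau^2\mathsf I)\mid\mathcal F_{t-1}\bigr)\le c\delta L.\tag{2}$$

*Proof:* See Appendix B. ∎

Define
$$\Gamma_t=\sum_l\mathrm E\log^+\bigl(|w_{t+1,l}|/K\bigr).$$
The next lemma shows that $\Gamma_t$ accounts for essentially all information in excess of $\log K$ per sample. The one after it shows that this much information concerns only the last $n$ steps.

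**Lemma 2.** For $0\le t\le N$,
$$I(\mathcal F_t;y_{t+2})\le L\log K+\Gamma_t+cL\log\Lambda .$$

*Proof:* See Appendix C. ∎

**Lemma 3.** For some $t$ with $n\le t\le N$,
$$I(\mathcal F_t;y_{t+2}\mid\mathcal F_{t-n})\ge\Gamma_t-cL\log\Lambda-c\Lambda .$$

*Proof:* See Appendix D. ∎

**Theorem 1.** Let $\Lambda=\log(K(2+\rho))$ and suppose that $K\ge\Lambda^{100}$. Then, for every $L\ge1$,
$$\mathcal C_K\le\log K+c\log\Lambda+c\,\frac{\Lambda}{L}.\tag{3}$$

*Proof:* The hypothesis forces $\Lambda\ge2$. For bounded $\Lambda$, (3) follows from $\mathcal C_K\le\log(1+\rho)$ [2]. Otherwise, take $t$ from Lemma 3. Data processing, Lemma 1, and the chain rule give
$$
\begin{aligned}
I(x_0;x_K)&\le I(x_0;y_{t+2})\le I(\mathcal F_{t-n};y_{t+2})\\
&=I(\mathcal F_t;y_{t+2})-I(\mathcal F_t;y_{t+2}\mid\mathcal F_{t-n}).
\end{aligned}
$$
Inserting Lemmas 2 and 3 cancels $\Gamma_t$ and yields (3). ∎

To show that the coefficient of $\log K$ in (3) cannot be reduced, we signal on the rings on which $\Psi$ is the identity.

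**Theorem 2.** For $K\ge4$, $L\ge1$, and $\rho\ge K^2$,
$$\mathcal C_K\ge\log K-\log L-3\log\log K-c.\tag{4}$$

*Proof:* See Appendix E. ∎

The two theorems combine as follows.

**Corollary 1.** Let $K\to\infty$ with $\rho\ge K^2$, $\log\log\rho=o(\log K)$, and $L\ge\log\rho$. Then $\mathcal C_K\le(1+o(1))\log K$, uniformly in $L$. If also $\log L=o(\log K)$, then $\mathcal C_K=(1+o(1))\log K$.

## IV. Example

Take $\rho=K^\kappa$ with a fixed $\kappa>3$, which lies in the regime $P/K^3\to\infty$ considered in [1]. The table lists the coefficient of $\log K$ in each bound as $K\to\infty$.

| Bound | Block length | Coefficient |
|---|---|---|
| Lower bound of [1] | fixed | $1/2$ |
| Lower bound of [5], with the SNR reduced to $K^{3/2}$ | fixed | $3/4$ |
| Lower bound of Theorem 2 | $L=K^{o(1)}$ | $1$ |
| Upper bound of Theorem 1 | $L\to\infty$ at any speed | $1$ |
| Upper bound of [2] | any | $\kappa$ |

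If $L$ is of order $\log K$, the two theorems give the sharper statement that $\mathcal C_K-\log K$ is at most of order $\log\log K$ in magnitude. The same holds at $\rho=K^2$. Hence the remaining factor $K^{\kappa-2}$ in power is worth at most of order $\log\log K$ bits.

## V. Conclusion

For SNRs between $K^2$ and $\exp(K^{o(1)})$ and blocks of at least $\log\mathrm{SNR}$ samples, the SSF channel carries at most $(1+o(1))\log K$ bits per sample. This is twice the rate of [1], and it is attained when $L=K^{o(1)}$.

We have not shown that it is attained for longer blocks. Theorem 1 also does not cover the limit $\rho\to\infty$ at fixed $K$. Its exponent $100$ has not been optimized, and the bound describes growth in $K$ rather than numerical values at practical step counts.

## Appendix A: Preliminaries

### A.I. The Dispersion Matrix

Differentiating the Dirichlet kernel twice gives, for $l\ne m$ at cyclic distance $i$,
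$$\mathsf H_{lm}=\frac{2\pi^2b}{L^2}\,\frac{(-1)^i\chi_i}{\sin^2(\pi i/L)},$$
where $\chi_i=1$ for even $L$ and $\chi_i=\cos(\pi i/L)$ for odd $L$. Hence $\mathsf H$ is real and symmetric, and
$$\sum_m|\mathsf H_{lm}|\le c,\qquad|\mathsf H_{lm}|\ge\frac{|b|}{|l-m|^2}\quad\text{for }1\le|l-m|\le L/4.\tag{5}$$
Consequently, in the operator norms of both $\ell^2$ and $\ell^\infty$,
$$\mathsf U=\mathsf I+j\mathsf H/K+O(K^{-2})=\mathsf I+O(1/K).\tag{6}$$

### A.II. Entropy Inequalities

For every density $q$, we have $h(X)\le-\mathrm E\log q(X)$. Choosing $q$ proportional to a power of $1+|x|$ gives
$$h(X)\le1+2\,\mathrm E\log(1+|X|)\quad\text{for real }X,\tag{7}$$
$$h(X)\le\log(2\pi\Lambda)+(2+1/\Lambda)\,\mathrm E\log(1+|X|)\quad\text{for complex }X.\tag{8}$$

Let $F$ be a smooth map from an open subset of $\mathbb R^d$ to $\mathbb R^d$, almost surely nonsingular at $X$. If every point has at most $M$ nonsingular preimages, the change-of-variables formula gives [12]
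$$h(F(X))\ge h(X)+\mathrm E\log|\det F'(X)|-\log M.\tag{9}$$

## Appendix B: Proof of Lemma 1

Let $h_k=h(x_k\mid x_0)$ and $\Delta_k=h_k-h_{k-1}$. The map $\mathsf U\Psi$ is a volume-preserving bijection. Hence $\Delta_k=I(n_k;x_k\mid x_0)\ge0$ for $k\ge2$.

Since $h_1=L\log(\pi e/K)$ and $h_K\le L\log(\pi e(1+\rho))$, these increments sum to at most $L\Lambda$. Therefore some $k_0$ with $1\le k_0\le K-N-2$ satisfies
$$\sum_{t=1}^{N+2}\Delta_{k_0+t}\le cNL\Lambda/K.\tag{10}$$

Add independent copies of $n_k$ to $x_k$, one at a time. The entropy gain from each copy, given $x_0$, equals its conditional mutual information with the resulting sum. By data processing, this is at most $\Delta_k$. Using $\lceil K\delta^2\rceil\le2K\delta^2$ copies, we find for an independent $u\sim\mathcal{CN}(0,\delta^2\mathsf I)$ that
$$I(u;x_k+u\mid x_0)=h(x_k+u\mid x_0)-h_k\le2K\delta^2\Delta_k.\tag{11}$$

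Set $y_0=x_{k_0}$. Given $\mathcal F_{t-1}$, put $k=k_0+t$ and form $z$ by adding fresh $\mathcal{CN}(0,(1/K+\delta^2)\mathsf I)$ noise to $w_t$. Then draw $y_t$ from the conditional law of $x_k$ given $x_0$ and $x_k+u=z$. By induction, $(x_0,y_t,z)$ has the law of $(x_0,x_k,x_k+u)$.

Now write $\xi_t=(z-w_t)+(y_t-z)$. Both summands have second moment $O(\delta^2L)$. The first is exactly Gaussian given $\mathcal F_{t-1}$. Given $(\mathcal F_{t-1},z)$, the second has expected divergence $I(u;x_k+u\mid x_0)$ from $\mathcal{CN}(0,\delta^2\mathsf I)$.

By the chain rule and data processing, the $t$th term of (2) is therefore bounded by (11). By (10), the sum is at most $c\delta^2N\Lambda L\le c\delta L$. ∎

For later use, note that $\mathrm E\|w_t\|^2\le L(1+\rho)\le L2^\Lambda$. This implies
$$\sum_l\mathrm E\log^+\bigl(|w_{t,l}|/2^\Lambda\bigr)\le cL.\tag{12}$$

## Appendix C: Proof of Lemma 2

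Put $r_l=|w_{t+1,l}|$ and
$$v=\mathsf U^\dagger y_{t+2}=\Psi(w_{t+1}+\xi_{t+1})+\mathsf U^\dagger\xi_{t+2}.$$
By (8), (12), and the second-moment bound in Lemma 1,
$$h(v)\le2\sum_l\mathrm E\log(1+r_l)+cL\log\Lambda.\tag{13}$$

If $\xi_{t+1}$ and $\xi_{t+2}$ were independent $\mathcal{CN}(0,\tau^2\mathsf I)$ vectors given $\mathcal F_t$, then $v$ would have a product density $\prod_lq_l$. We claim that
$$\sup q_l\le c\tau^{-4}\,\frac{\max\{K,r_l\}}{(1+r_l)^2}.\tag{14}$$
For $r_l\le\sqrt K$, this follows from $q_l\le1/(\pi\tau^2)$. For $r_l>\sqrt K$, let $p_\tau$ be the $\mathcal{CN}(0,\tau^2)$ density and write
$$q_l(v_l)=\int p_\tau(y-w_{t+1,l})\,p_\tau(v_l-\Psi(y))\,dy.$$
The region $|y|<r_l/2$ contributes at most $c\tau^{-2}e^{-r_l^2/4}$.

For the rest, tile the plane by unit squares. The suprema of a translate of $p_\tau$ over these squares sum to at most $c\tau^{-2}$. It thus suffices to bound the area of
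$$\{y\in Q_1:\ |y|\ge r_l/2,\ \Psi(y)\in Q_2\}$$
for two squares $Q_1,Q_2$.

On this set, $|y|$ lies in an interval $[R,R+2]$ with $R\ge r_l/2$. The phases of $y$ and $\Psi(y)$ each lie in an arc of length $c/R$, and hence so does their difference $g|y|^2/K$ modulo $2\pi$. This confines $|y|$ to at most $c(1+R/K)$ intervals of length $cK/R^2$. The area is therefore at most $c(K+R)/R^2$, which proves (14).

By (2) and data processing, $D(v\|\prod_lq_l\mid\mathcal F_t)\le c\delta L$. Hence
$$h(v\mid\mathcal F_t)\ge\sum_l\mathrm E\bigl[2\log(1+r_l)-\log\max\{K,r_l\}\bigr]-cL\log\Lambda.$$
Subtracting this from (13) proves the lemma. ∎

## Appendix D: Proof of Lemma 3

Set
$$T=K\Lambda^{120},\qquad\varepsilon=\Lambda^{-13},\qquad T'=3T/\varepsilon.$$
Let $\mathsf R_t=\mathrm{diag}(e^{jg|y_{t,l}|^2/K})$, so that $w_{t+1}=\mathsf U\mathsf R_t(w_t+\xi_t)$.

Call sample $l$ *weak* at step $t$ if $|w_{t,l}|<T$. Obtain $\hat{\mathsf R}_t$ from $\mathsf R_t$ by replacing the entries of the weak samples with fresh independent uniform phases. Appendix D.I shows that
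$$\sum_{t=1}^ND(\hat{\mathsf R}_t\,\|\,\mathrm{unif}\mid\mathcal F_{t-1})\le c\delta L.\tag{15}$$

Call sample $l$ *calm* at step $t$ if
$$|w_{t+1,l}-(\mathsf R_tw_t)_l|\le\varepsilon\max\{|w_{t,l}|,T'\}.$$
Appendix D.II shows that
$$\sum_{t=1}^N\sum_l\Pr(l\text{ is not calm at step }t)\le c\Lambda^{28}L.\tag{16}$$

Divide the $N$ steps into $\lceil\Lambda^{29}\rceil$ runs of length $n$. One run contributes at most $cL/\Lambda$ to (16). Relabel its steps as $1,\dots,n$. We must then lower-bound $I(\mathcal F_n;v\mid\mathcal F_0)$, where $v=\mathsf U^\dagger y_{n+2}$. The amplitudes $r_l=|w_{1,l}|$ and the set $G=\{l:r_l\ge T'\}$ are functions of $\mathcal F_0$.

*A linear model.* Define $\hat w_1=w_1$ and $\hat w_{t+1}=\mathsf U\hat{\mathsf R}_t\hat w_t$. Then $w_t-\hat w_t=\eta_t+\eta'_t$, where $\eta_1=\eta_1'=0$ and
$$\eta_{t+1}=\mathsf U\bigl(\hat{\mathsf R}_t\eta_t+(\mathsf R_t-\hat{\mathsf R}_t)w_t\bigr),\qquad\eta'_{t+1}=\mathsf U\bigl(\hat{\mathsf R}_t\eta'_t+\mathsf R_t\xi_t\bigr).$$
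Unitarity gives $\sum_{t\le n+1}\mathrm E\|\eta_t'\|^2\le cn^3\delta^2L\le cL/\Lambda$. By (6), $\|\eta_t\|_\infty\le cnT$. If sample $l$ is never weak, (6) further gives
$$|\eta_{t,l}|\le cn^2T/K\le c\Lambda^{140}.\tag{17}$$

Call $l$ *good* if it is calm at all $n$ steps and $|\eta'_{t,l}|\le1$ for all $t\le n+1$. The expected number of samples that are not good is at most $cL/\Lambda$. Let $G^*$ be the set of good samples in $G$.

Since $n\varepsilon=O(\Lambda^{-3})$, a sample $l\in G^*$ has $|w_{t,l}|=r_l(1+O(n\varepsilon))$ throughout and is never weak. A good sample outside $G$ stays below $2T'$. By (12), the samples that are not good contribute $O(L)$ to $\Gamma_n$. Thus
$$\Gamma_n\le\mathrm E\sum_{l\in G^*}\log(r_l/K)+cL\log\Lambda.\tag{18}$$

Let $Y=(|\hat w_{n+1,l}|+\nu_l)_{l\in G}$, where the $\nu_l$ are fresh independent uniform variables on $[0,1]$. Given $\mathcal F_n$, the vector $Y$ is independent of $v$. Moreover,
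$$\bigl|Y_l-|v_l|\bigr|\le1+|\eta_{n+1,l}|+|\eta'_{n+1,l}|+|\xi_{n+1,l}|+|(\mathsf U^\dagger\xi_{n+2})_l|.$$
Apply (7) to these differences. Use (17) on $G^*$, and use $\log(cnT)\le c\Lambda$ on $G\setminus G^*$. This gives $h(Y\mid v,\mathcal F_0)\le cL\log\Lambda$, and therefore
$$I(\mathcal F_n;v\mid\mathcal F_0)\ge I(Y;v\mid\mathcal F_0)\ge h(Y\mid\mathcal F_0)-cL\log\Lambda.\tag{19}$$

*Cumulative phases.* Define angles $\theta_{t,l}$ by
$$\Theta_t=\mathrm{diag}(e^{j\theta_{t,l}})=\hat{\mathsf R}_t\cdots\hat{\mathsf R}_1\,\mathrm{diag}(e^{j\arg w_{1,l}}).$$
Given $\mathcal F_0$, this change of variables preserves the uniform law. Hence (15), the chain rule, and convexity give
$$D(\theta\,\|\,\mathrm{unif}\mid\mathcal F_0)\le c\delta L.\tag{20}$$
We have $\hat w_{t+1}=\Theta_tz_{t+1}$, where
$$z_1=r,\qquad z_{t+1}=\mathsf V_tz_t,\qquad\mathsf V_t=\Theta_t^\dagger\mathsf U\Theta_t.\tag{21}$$
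For $l\in G^*$, (17) gives $|w_{t,l}-\hat w_{t,l}|\le1+cn^2T/K\le\varepsilon r_l$. Together with calmness, this yields
$$|z_{t+1,l}-z_{t,l}|\le c\varepsilon r_l,\qquad z_{t,l}=r_l(1+O(n\varepsilon)).\tag{22}$$

Let $\mathsf J$ be the Jacobian of $\theta\mapsto(|z_{n+1,l}|)_{l\in G}$. Appendix D.III shows that
$$h(Y\mid\mathcal F_0)\ge\tfrac12\mathrm E\log\det(\mathsf I+\mathsf J\mathsf J^T)-cL\log\Lambda.\tag{23}$$
Appendix D.IV constructs a random variable $\mathcal M$ with $\mathrm E\mathcal M\le c(L/\Lambda+1)$ such that, for all $s\ge1$,
$$\#\{\text{singular values of }\mathsf J\text{ that are}\ge s\}\ge\#\{l\in G^*:r_l\ge sK\}-\mathcal M.\tag{24}$$

Integrating (24) over $\log s\in[0,\Lambda]$ gives
$$\tfrac12\log\det(\mathsf I+\mathsf J\mathsf J^T)\ge\sum_{l\in G^*}\min\{\log(r_l/K),\Lambda\}-\Lambda\mathcal M.$$
By (12), the truncation at $\Lambda$ costs $O(L)$ in expectation. The lemma now follows from (18), (19), and (23). ∎

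### D.I. Proof of (15)

Let $\xi\sim\mathcal{CN}(0,\tau^2)$ and $|w|\ge T$. The variable $|w+\xi|^2/\tau^2$ has density $\sum_i\pi_ie^{-s}s^i/i!$ on $s\ge0$, where $(\pi_i)$ is the Poisson law with mean $|w|^2/\tau^2$. Termwise differentiation bounds the total variation of this function on $\mathbb R$ by
$$\pi_0+\sum_i|\pi_{i+1}-\pi_i|=2\max_i\pi_i\le c\tau/|w|.$$
The density of $g|w+\xi|^2/K$ therefore has total variation at most $cK/(\tau T)\le c\Lambda^{-80}$. Comparing its Riemann sums with its integral shows that its density modulo $2\pi$ is at most $(1+c\Lambda^{-80})/(2\pi)$.

Thus, if $\xi_t$ were Gaussian given $\mathcal F_{t-1}$, the density of $\hat{\mathsf R}_t$ relative to the uniform law would be at most $(1+c\Lambda^{-80})^L$. By (2) and data processing, the sum in (15) is at most $c\delta L+cNL\Lambda^{-80}\le c\delta L$.

### D.II. Proof of (16)

We use a potential that is bounded on average and tends to increase when a sample is not calm. Let $\alpha=1/\Lambda$ and $\phi(x)=\max\{|x|,T\}^\alpha$. Then $\phi\ge1$, and $\phi$ is Lipschitz with constant $c/K$. Jensen's inequality gives
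$$\sum_l\mathrm E\,\phi(w_{t,l})^2\le cL.\tag{25}$$

For a weak sample, $\phi(w_{t+1,l})\ge\phi(w_{t,l})$. If such a sample is not calm, then $|w_{t+1,l}|\ge2T$, and $\phi$ increases by at least $2^\alpha-1\ge\alpha/2$.

For the other samples, condition on $\mathcal F_{t-1}$ and order them by decreasing $|w_{t,l}|$. Fix one of them, and write $(\mathsf R_tw_t)_l=Re^{j\vartheta}$ with $R\ge T$. Let $f$ be the contribution of the preceding samples to $((\mathsf U-\mathsf I)\mathsf R_tw_t)_l$, and put $x=Re^{j\vartheta}+f$. By (6),
$$w_{t+1,l}=x+O(R/K)+\tilde\xi_l,\qquad\tilde\xi=\mathsf U\mathsf R_t\xi_t.$$
Since $\phi(x)$ is nondecreasing in $|x|$ and $\phi(x)/|x|$ is nonincreasing,
$$\phi(w_{t+1,l})\ge\Bigl[\phi(x)-\phi(R)\,\mathbb 1\bigl(|x|<R/\sqrt K\bigr)\Bigr]-\frac{c\phi(R)}{\sqrt K}-\frac{c|\tilde\xi_l|}{K}.\tag{26}$$

For $0\le s\le1$, Parseval's identity gives
$$\frac1{2\pi}\int_0^{2\pi}|1+se^{j\vartheta}|^\alpha d\vartheta=\sum_i\binom{\alpha/2}{i}^2s^{2i}\ge1+\frac{\alpha^2s^2}4.$$
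By subharmonicity, the left side is nondecreasing for all $s\ge0$. Hence, for uniform $\vartheta$, the bracket in (26) has mean at least
$$\phi(R)\Bigl(1+\frac{\alpha^2}4\min\{1,|f|^2/R^2\}-\frac c{\sqrt K}\Bigr).$$

As $\vartheta$ varies, the bracket oscillates by at most $c\phi(R)$. Let $d_{t,l}$ be the total variation distance from uniform of the law of $\vartheta$, given $\mathcal F_{t-1}$ and the preceding phases. These variables determine $f$. Passing to the actual law of $\vartheta$ therefore costs at most $c\phi(R)d_{t,l}$. By (15), the chain rule, and Pinsker's inequality, $\sum_{t,l}\mathrm E\,d_{t,l}^2\le c\delta L$.

Now sum over $t$ and $l$. The increments of $\phi$ telescope to at most $cL$ in expectation. By (25) and Cauchy–Schwarz, the error terms total at most
$$cL\bigl(N/\sqrt K+\sqrt{N\delta}\bigr)\le cL.$$
A sample that is neither weak nor calm has $|f|\ge\varepsilon R/2$ or $|\tilde\xi_l|\ge1$. The second event occurs at most $cN\delta^2L\le cL$ times in expectation. The sum in (16) is thus at most $cL/(\alpha\varepsilon)^2=c\Lambda^{28}L$.

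### D.III. Proof of (23)

Condition on $\mathcal F_0$, and let $d=|G|$. For $l\in G$, the function $z_{n+1,l}$ is a trigonometric polynomial in $\theta$ with mean $\mathsf U_{00}^{\,n}r_l\ne0$. Hence $Y$ is a smooth function of $X=(\theta/2\pi,\nu)\in[0,1]^{nL+d}$ outside a closed null set. Its Jacobian is $[\,2\pi\mathsf J\ \ \mathsf I\,]$.

Let $\mathcal J$ be a set of $d$ coordinates of $X$ whose minor has the largest modulus. There are at most $B=(e(n+1))^L$ possible sets. By the Cauchy–Binet formula, the square of the chosen minor is at least $\det(\mathsf I+\mathsf J\mathsf J^T)/B$. Since entropies on a unit cube are nonpositive,
$$h(X_{\mathcal J}\mid\mathcal J,X_{\mathcal J^c})\ge h(X\mid\mathcal J)\ge h(X)-\log B.$$

Next, fix $\mathcal J$, $X_{\mathcal J^c}$, and a value of $Y$, and count the nonsingular preimages. A free angle $\theta_{t,m}$ enters (21) twice: coordinate $m$ is multiplied once by $\zeta=e^{j\theta_{t,m}}$ and once by $\zeta^*$. Introduce $\zeta$ and the results of these two multiplications as six real unknowns. Every coordinate at every stage of (21) is then an affine function of the unknowns.

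Each free angle contributes five real equations of degree at most two, namely $|\zeta|^2=1$ and the two multiplications. Add the $d$ equations $|z_{n+1,l}|^2=(Y_l-\nu_l)^2$, with the free $\nu_l$ as further unknowns. The result is a square system of at most $6d$ equations of degree at most two.

The auxiliary unknowns are determined successively by the angles, so nonsingular preimages give nonsingular solutions. By Bézout's theorem, there are at most $2^{6d}$ of them.

Applying (9) conditionally on $(\mathcal J,X_{\mathcal J^c})$ gives
$$h(Y)\ge h(X)+\tfrac12\mathrm E\log\det(\mathsf I+\mathsf J\mathsf J^T)-\tfrac32\log B-6d.$$
Averaging over $\mathcal F_0$ and using (20) proves (23).

### D.IV. Proof of (24)

Differentiating (21) gives
$$\frac{\partial z_{n+1}}{\partial\theta_{t,m}}=j\,\mathsf V_n\cdots\mathsf V_{t+1}\bigl[z_{t,m}(\mathsf V_t-\mathsf I)e_m-(z_{t+1,m}-z_{t,m})e_m\bigr].$$
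The matrix product is $\mathsf I+O(n/K)$. For $m\in G^*$, (6) and (22) therefore yield
$$\frac K{r_m}\frac{\partial z_{n+1}}{\partial\theta_{t,m}}=-\Theta_t^\dagger\mathsf H\Theta_te_m+\lambda_{t,m}e_m+O(n\varepsilon)$$
in Euclidean norm, with a complex scalar $\lambda_{t,m}=O(\varepsilon K)$.

Let $S=\{l\in G^*:r_l\ge sK\}$. Restrict $\mathsf J$ to the rows $l\in S$ and the columns $(t,m)$ with $m\in S$. Multiply column $(t,m)$ by $K/r_m$, and call the result $\mathsf A$. On $S$ we have $z_{n+1,l}/|z_{n+1,l}|=1+O(n\varepsilon)$, so the columns of $\mathsf A$ have the form
$$a_{t,m}=-o_{t,m}|_S+\lambda'_{t,m}e_m+O(n\varepsilon),\qquad o_{t,m}(l)=\mathsf H_{lm}\cos(\theta_{t,m}-\theta_{t,l}).\tag{27}$$
The real numbers $\lambda'_{t,m}$ may be large and may depend on all the phases. We eliminate them next.

Let $\mathsf Q$ be the orthogonal projection onto the span of the eigenvectors of $\mathsf A\mathsf A^T$ with eigenvalues below $1$, extended by zero to $\mathbb R^L$. For $m\in S$, define the quadratic form
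$$q_m(o)=\|\mathsf Qe_m\|^2\|\mathsf Qo\|^2-\langle\mathsf Qe_m,\mathsf Qo\rangle^2.$$
It satisfies $0\le q_m(o)\le\|\mathsf Qo\|^2$, and it is unchanged when a multiple of $e_m$ is added to $o$. Since $\sum_{t,m}\|\mathsf Qa_{t,m}\|^2=\mathrm{Tr}(\mathsf Q\mathsf A\mathsf A^T)\le L$, (27) gives
$$\frac1n\sum_{t}\sum_{m\in S}q_m(o_{t,m})\le\frac{2L}n+cLn^2\varepsilon^2\le cL\Lambda^{-6}.\tag{28}$$

We now average over $t$. The following error term does not depend on $s$:
$$\mathcal E=\sum_{m,l,l'}|\mathsf H_{lm}\mathsf H_{l'm}|\,\Bigl|\frac1n\sum_t\cos(\theta_{t,m}-\theta_{t,l})\cos(\theta_{t,m}-\theta_{t,l'})-\tfrac12\mathbb 1(l=l')\Bigr|.$$
The matrix of $q_m$ has entries of modulus at most $1$. Thus (28) implies
$$\frac12\sum_{l,m}\mathsf H_{lm}^2\bigl(\mathsf Q_{ll}\mathsf Q_{mm}-\mathsf Q_{lm}^2\bigr)\le cL\Lambda^{-6}+\mathcal E,\tag{29}$$
and every summand on the left is nonnegative.

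Partition the samples into at most $L/\Lambda+5$ intervals of diameter at most $\min\{\Lambda,L/4\}$. For such an interval $W$, put $\sigma_W=\sum_{l\in W}\mathsf Q_{ll}$. Since $\sum_m\mathsf Q_{lm}^2=\mathsf Q_{ll}$,
$$\sum_{l,m\in W}\bigl(\mathsf Q_{ll}\mathsf Q_{mm}-\mathsf Q_{lm}^2\bigr)\ge\sigma_W^2-\sigma_W\ge\sigma_W-1.$$
The terms with $l=m$ vanish, and the others have $\mathsf H_{lm}^2\ge b^2\Lambda^{-4}$ by (5). Summing over $W$ and using (29), we obtain
$$\operatorname{rank}\mathsf Q\le\mathcal M:=cL/\Lambda+5+c\Lambda^4\mathcal E.$$
Thus $\mathsf A$ has at least $|S|-\mathcal M$ singular values $\ge1$. Undoing the column scaling multiplies each column by at least $s$, and restoring rows and columns cannot decrease singular values. This proves (24).

It remains to bound $\mathrm E\mathcal E$. Fix the nonzero cyclic offsets $l-m$ and $l'-m$. Under the uniform law, the last factor in the definition of $\mathcal E$ has mean at most $n^{-1/2}$.

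As $m$ varies, each set $\{m,l,l'\}$ meets at most six of the others. The sets therefore split into seven families of pairwise disjoint sets. Divergence from a product law is superadditive, so by (20) the divergences of the corresponding marginals of $\theta$ sum to at most $c\delta L$. By Pinsker's inequality and Cauchy–Schwarz, their total variation distances from uniform sum to at most $cL\sqrt\delta$.

Summing over the offsets with (5) gives
$$\mathrm E\mathcal E\le cL\bigl(n^{-1/2}+\sqrt\delta\bigr)\le cL\Lambda^{-5}.$$
Hence $\mathrm E\mathcal M\le c(L/\Lambda+1)$.

## Appendix E: Proof of Theorem 2

For a small constant $c_0=c_0(g,b)>0$, set
$$M=\Bigl\lfloor\frac{c_0K}{L\log^3K}\Bigr\rfloor,\qquad d=\lceil\log K\rceil,\qquad\mu=\frac{10^{-5}}d,\qquad\nu=\frac{LM}{K\mu^2}.$$
Then $\nu=O(c_0/\log K)$. If $M=0$, (4) is trivial for large $c$. We may therefore assume $M\ge1$, which makes $K$ large and $L\le K$.

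Send $x_{0,l}=\sqrt{2\pi Ks_l/g}$, with the $s_l$ independent and uniform on $\{M+1,\dots,2M\}$. The power is at most $K^2$. Given the symbols, introduce coordinates $(p,\theta)$ by
$$g|x_l|^2/K=2\pi s_l+\mu p_l,\qquad\theta_l=\arg x_l.$$
Initially $p=0$. If $\|p\|\le1$ at the output, rounding the received intensities recovers every symbol.

*An approximate invariant.* Use Hamilton's equations $\dot\theta=\partial_pF$, $\dot p=-\partial_\theta F$, and write $\varphi_F^h$ for the time-$h$ flow of $F$. Then $\Psi=\varphi_A^1$ and $\mathsf U=\varphi_V^1$, where
$$A=\frac\mu2\sum_lp_l^2,\qquad V=\frac1{\mu K}\sum_{l,m}\mathsf H_{lm}\sqrt{(2\pi s_l+\mu p_l)(2\pi s_m+\mu p_m)}\,\cos(\theta_l-\theta_m).$$

Equip $\mathbb C^{2L}$ with the norm $\max\{\|p\|,\|\theta\|_\infty\}$, and let
$$\Omega_i=\{\|p\|<1+i,\ \|\operatorname{Im}\theta\|_\infty<i\},\qquad i=1,2.$$
On $\Omega_2$, (5) bounds both $V$ and its vector field by $c\nu\mu\le\mu/100$. There, $|A|\le4.5\mu$, and the vector field of $A$ is bounded by $3\mu$.

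Put $\Phi_h=\varphi_V^h\circ\varphi_A^h$. For complex $|h|\le1000$, a composition of at most $d+2$ maps $\Phi_h^{\pm1}$ moves a point of $\Omega_1$ by at most $4000\mu(d+2)<1$. All compositions below are therefore analytic on $\Omega_1$.

The derivative $\partial_h\Phi_h$ is generated by the Hamiltonian $G_h=V+A\circ\varphi_V^{-h}$, which is bounded by $5\mu$. Let $S_hF=F\circ\Phi_h^{-1}$, and define
$$Z_h=\int_0^h\sum_{i=0}^{d-1}\frac{(1-S_u)^iG_u}{i+1}\,du.$$

By the Baker–Campbell–Hausdorff formula [13, Ch. III], $\Phi_h$ is the time-one map of a formal power series $Z_h^\infty$ in $h$, with $Z_0^\infty=0$, and it formally preserves this series. Differentiating the time-one map in $h$ gives
$$G_h=\frac{1-S_h}{-\ln S_h}\,\partial_hZ^\infty_h,\qquad\text{that is,}\qquad\partial_hZ_h^\infty=\sum_{i\ge0}\frac{(1-S_h)^iG_h}{i+1}.$$
Since $1-S_h=O(h)$, the series $Z_h$ and $Z_h^\infty$ agree through order $h^d$. Thus $Z_h\circ\Phi_h-Z_h$ vanishes to order $d+1$ at $h=0$. It is bounded by $10^4\,2^d\mu$ for $|h|\le1000$. Writing $W=Z_1/\mu$, the Schwarz lemma gives
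$$|W\circ\Phi_1-W|\le10\cdot500^{-d}\le K^{-3}\quad\text{on }\Omega_1.\tag{30}$$

The same lemma gives $|G_u-G_0|\le\mu|u|/100$ and $|(1-S_u)^iG_u|\le5\mu(|u|/500)^i$. Integrating these bounds, we obtain
$$\Bigl|W-\tfrac12\sum_lp_l^2\Bigr|\le\frac1{50}\quad\text{on }\Omega_1.\tag{31}$$

*The noise.* The function $W$ is periodic in $\theta$, so it can be regarded as a function of $x$. Where $\|p\|\le1$, the moduli $|x_l|$ are of order $\sqrt{KM}$. The first and second derivatives of $x\mapsto(p,\theta)$ are then $O(\sqrt{\nu/L})$ and $O(\nu/L)$. By (31) and Cauchy's estimates,
$$\|\nabla_xW\|\le c\sqrt{\nu/L},\qquad\|\nabla_x^2W\|\le c\nu/L.\tag{32}$$

Condition on $|n_{k,l}|\le1$ for all $k$ and $l$, which excludes an event of probability at most $KLe^{-K}$. The noise samples remain independent and centered, with variance at most $1/K$.

Stop the process when $\|p\|$ first exceeds $1/2$. One segment changes $p$ by at most $\mu+c\sqrt\nu<1/2$, so (30)–(32) apply up to and including this step. By Taylor's formula, each increment of $W$ has conditional mean $O(\nu/K+K^{-3})$ and conditional variance $O(\nu/K)$.

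By (31), stopping requires $W$ to rise by at least $1/8-2/50$. The total drift is $O(\nu+K^{-2})$, so Kolmogorov's martingale inequality bounds the probability of stopping within $K$ segments by $c\nu$. The block error probability is therefore $O(1/\log K)$. Fano's inequality gives $\mathcal C_K\ge\log M-c$, which is (4). ∎
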